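\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
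\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\oPhi}{\overline\Phi}
\newcommand{\Sob}{W^{2,d}_{\mathrm{loc}}(\Rd)}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\trace}{Tr}

\begin{document}
\title[Convergence of the risk-sensitive relative value iteration]
{A short proof of convergence of the risk-sensitive relative value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given of the convergence theorems of Arapostathis and Borkar
for the multiplicative value iteration and its relative version. They concern
controlled Markov chains on a compact space with a positive continuous
transition density, and nondegenerate controlled diffusions on $\Rd$. For
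diffusions one assumes either growth bounds, a positive recurrent ground state
diffusion and initial data comparable to the ground state, or a blanket Lyapunov
condition and data between a positive constant and a multiple of the Lyapunov
function. In both cases convergence comes from one triangle inequality in $L^1$.
An accompanying assertion on invariant sets is proved for $\omega$-limit sets
and minimal sets, and is shown to be false for general invariant sets.
\end{abstract}

\maketitle

\section{Introduction}

The dynamic programming equation of infinite horizon risk-sensitive control is
a nonlinear eigenvalue problem. The value iteration (VI) is the power method for
this problem, and the relative value iteration (RVI) is a normalization of it
which can be run without knowing the eigenvalue. Arapostathis and Borkar
\cite{AB} proved convergence for chains on a compact space
\cite[Section~2]{AB}, for diffusions whose ground state diffusion is positive
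recurrent \cite[Theorem~3.2]{AB}, and for diffusions under blanket exponential
ergodicity \cite[Theorem~3.4]{AB}. Theorems~\ref{T-chain}, \ref{T-local} and
\ref{T-blanket} below give these three results, for the same initial data and
with no added hypotheses.

The known arguments for diffusions take several routes. In \cite{AB}, following
\cite{AB12}, one shows that the orbit is precompact, restarts the equation at an
$\omega$-limit point, and proves that the optimal stationary control attains the
minimum along the new orbit. Ichihara \cite{Ich} and Ichihara and Sheu \cite{IS}
treat related viscous Hamilton--Jacobi equations by extracting limit points and
identifying them through the ergodicity of the optimal diffusion. Reverse
martingales are used in \cite{AB12}, and also in \cite{AB19}, where they give
$L^1$ convergence for average cost chains. Among later works, \cite{HAP} studies
global convergence for near-monotone costs, and \cite{AP} obtains exponential
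rates for a modified scheme under a blanket Lyapunov condition, through a
contraction in a weighted seminorm. We claim no rate in continuous time.

We start from an inequality used in \cite{AB,Ich,IS}: after division by the
ground state, the VI lies below its own evolution under a linear Markov
semigroup. The $L^1$ distance between two ordered functions is the difference of
their integrals. So the VI differs from the linear evolution by exactly the mass
it loses, and at large times there is almost no mass left to lose. This is the
whole convergence argument (Theorem~\ref{T-core}); the device is familiar from
Scheff\'e's lemma and from subadditive ergodic theory. It needs no compactness
of the orbit, no limit points, no martingale convergence theorem and no
contraction estimate, and it serves for both diffusion theorems. What is left
is to check its hypotheses and to see that the limit is not zero. We do this
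directly. From \cite{AB} we take only the formulation of the problem, and the
tools we quote are classical facts on linear equations.

One clause of \cite[Theorem~3.2]{AB} cannot be kept as worded. It says that the
invariant sets of the semiflow lying between two multiples of the ground state
are single equilibria. We prove this for $\omega$-limit sets, which is the case
treated by the proof in \cite{AB}, and for minimal sets.
Example~\ref{Ex} shows that a general invariant set need not contain any
equilibrium.

\section{Results in Discrete Time}

Let the state space $\cS$ and the action space $U$ be compact metric spaces. The
transition kernel is $\varphi(y\,|\,x,u)\gamma(\D y)$, where $\varphi$ is
continuous and positive and the measure $\gamma$ has full support. Note that
$\gamma$ is then finite. Given a continuous cost $k$, put
\[
Tf(x)\,\df\,\min_{u\in U}\;\E^{k(x,u)}\int_\cS
f(y)\,\varphi(y\,|\,x,u)\,\gamma(\D y)\,.
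\]
We write $\gamma(f)$ for $\int f\,\D\gamma$, and likewise for other measures.
The dynamic programming equation $TV=\Lambda V$ has a solution with $\Lambda>0$
and $V$ continuous and positive. (Apply Schauder's fixed point theorem to
$f\mapsto Tf/\gamma(Tf)$ on the continuous probability densities; the range is
bounded and equicontinuous.) We normalize $V$ by $\max V=1$. With $x_0\in\cS$
fixed, the VI and the RVI are
\[
J_{n+1}\,=\,\frac{TJ_n}{\Lambda}\,,\qquad
V_{n+1}\,=\,\frac{TV_n}{V_n(x_0)}\,,\qquad V_0=J_0\,.
\]
Doeblin's classical oscillation argument is enough here. For related
contraction arguments see \cite{Bir} and, in risk-sensitive control, \cite{DS}.

\begin{theorem}\label{T-chain}
Let $J_0$ be positive and $\gamma$-integrable. Then $J_n\to\kappa_0V$ for some
$\kappa_0>0$, and $V_n\to\Lambda V/V(x_0)$, both uniformly and at a geometric
rate.
\end{theorem}

\begin{proof}
Let $\alpha\df\Lambda^{-1}\min\E^k\varphi>0$. If $f\ge g$, then
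$\Lambda^{-1}(Tf-Tg)\ge\alpha\gamma(f-g)$. For $n\ge1$ the function $J_n/V$ is
continuous and positive; let $m_n$ and $M_n$ be its minimum and maximum.
Applying the inequality to $J_n\ge m_nV$ and to $M_nV\ge J_n$, and using
$V\le1$, we get
\[
m_{n+1}-m_n\,\ge\,\alpha\gamma(J_n-m_nV)\,,\qquad
M_n-M_{n+1}\,\ge\,\alpha\gamma(M_nV-J_n)\,.
\]
So the intervals $[m_n,M_n]$ are nested, and by addition
$M_{n+1}-m_{n+1}\le\bigl(1-\alpha\gamma(V)\bigr)(M_n-m_n)$. They therefore
shrink geometrically to a point $\kappa_0\ge m_1>0$. By homogeneity $V_n$ is a
multiple of $J_n$, whence $V_{n+1}=\Lambda J_{n+1}/J_n(x_0)$. This gives the
limit of the RVI.
\end{proof}

\section{Results in Continuous Time}

Consider the controlled diffusion
\[
\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t
\]
on $\Rd$, where $W$ is a standard Wiener process and $U$ belongs to the class
$\Uadm$ of nonanticipative controls with values in a compact metric space
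$\Act$. Let $c$ be the running cost, $a\df\sigma\sigma^{\mathsf T}$, and
$\tau_R$ the exit time of $X$ from $B_R\df\{\abs{x}<R\}$. The letter $C$ denotes
constants which may change from line to line. The next assumption is in force
throughout; it ensures that $X$ does not explode.

\begin{assumption}\label{A-basic}
The functions $b$, $c$ and $\sigma$ are continuous, and are locally Lipschitz in
$x$ uniformly in $u$. Moreover $a\ge C^{-1}I$ and
$\langle b(x,u),x\rangle^++\trace a(x)\le C(1+\abs{x}^2)$.
\end{assumption}

\subsection{The risk-sensitive HJB}

Define
\[
\Lg_uf\,\df\,\tfrac12\trace(a\nabla^2f)+\langle b(\cdot,u),\nabla f\rangle\,,
\qquad
\cG f\,\df\,\min_{u\in\Act}\,\bigl[\Lg_uf+c(\cdot,u)f\bigr]\,,
\]
and
\begin{equation}\label{E-lambda}
\lambda_*\,\df\,\inf\bigl\{\lambda\in\RR\colon \cG\phi\le\lambda\phi
\text{ a.e.\ for some positive }\phi\in\Sob\bigr\}\,.
\end{equation}
As in \cite{AB}, $\lambda_*$ is assumed finite, and the object to be computed is
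a \emph{ground state}, that is, a positive $\Psi\in C^2(\Rd)$ with
$\cG\Psi=\lambda_*\Psi$. We fix one; for its existence and its meaning for the
control problem see \cite{ABis,ABS}. Let $v^*$ be a measurable selector from the
minimizer in $\cG\Psi$. A subscript $v^*$ means that $u=v^*(x)$. The
\emph{ground state diffusion} $X^*$ has generator
\[
\cA f\,\df\,\Psi^{-1}(\Lg_{v^*}+c_{v^*}-\lambda_*)(\Psi f)
\,=\,\Lg_{v^*}f+\langle a\nabla\log\Psi,\nabla f\rangle\,.
\]
Let $P_t$ be its semigroup, with killing at the explosion time $\zeta$, and put
\[
Z_t\,\df\,\exp\Bigl(\int_0^t\bigl[c(X_s,U_s)-\lambda_*\bigr]\,\D s\Bigr)\,.
\]

It\^o's formula has two consequences. Under $v^*$, the process
$Z_t\Psi(X_t)/\Psi(x)$ is the stochastic exponential of
$\int\langle\sigma^{\mathsf T}\nabla\log\Psi(X_s),\D W_s\rangle$. Girsanov's
theorem on $\{\tau_R>t\}$ and monotone convergence as $R\to\infty$ give
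\begin{equation}\label{E-Girsanov}
\Exp^x_{v^*}\bigl[Z_t\,\Psi(X_t)f(X_t)\bigr]\,=\,\Psi(x)\,P_tf(x)
\qquad\text{for all Borel }f\ge0\,.
\end{equation}
Under any $U\in\Uadm$, the process $Z_t\Psi(X_t)$ is a local submartingale.
Stopping it at $t\wedge\tau_R$ gives
\begin{equation}\label{E-sub}
\Psi(x)\,\le\,\Exp^x_U\bigl[Z_t\Psi(X_t)\bigr]\,,
\end{equation}
\emph{provided that}
\begin{equation}\label{E-bdry}
\lim_{R\to\infty}\,\Exp^x_U\bigl[Z_{\tau_R}\Psi(X_{\tau_R})\,
\Ind_{\{\tau_R\le t\}}\bigr]\,=\,0\,.
\end{equation}

We use the following classical facts on linear operators.

\begin{enumerate}
\item[(F1)] \emph{Recurrence and transience} \cite{Has,Bha,ABG,BKR}.
Consider a diffusion with matrix $a$, locally bounded Borel drift, generator
$\cA$ and explosion time $\zeta$. Let $\tau$ be the hitting time of a closed
ball $\cB$. The diffusion is recurrent if $\tau<\zeta$ a.s.\ from every point,
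and positive recurrent if also $\Exp^x\tau<\infty$ for all $x$.
If it is not recurrent, the expected total time $g(x)$ spent in $\cB$ is
bounded, lies in $\Sob$, and solves $\cA g=-\Ind_\cB$ a.e.
If it is recurrent, then $\zeta=\infty$, and positive $C^2$ functions with
$\cA f\le0$ are constant.
If it is positive recurrent, it has an invariant probability measure $\mu$ with
a positive continuous density, and $P_tf\to\mu(f)$ pointwise for bounded Borel
$f$. Since $P_t$ is a contraction of $L^1(\mu)$, truncation then gives
\begin{equation}\label{E-ergodic}
\lim_{t\to\infty}\,\norm{P_tf-\mu(f)}_{L^1(\mu)}\,=\,0
\qquad\forall\,f\in L^1(\mu)\,.
\end{equation}

\item[(F2)] \emph{Local maximum principle} \cite[Chapter~VII]{Lie}.
Let $z\in C^{1,2}([0,1]\times\overline B_{2R})$ satisfy
$\abs{\partial_tz-\frac12\trace(a\nabla^2z)}\le K(\abs{z}+\abs{\nabla z})$, so
that $z$ solves a homogeneous linear equation with lower order coefficients
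bounded by $K$. Then
\[
\sup_{B_R}\,\abs{z(1,\cdot)}\,\le\,C\int_0^1\!\!\int_{B_{2R}}\abs{z}\,\D x\,\D t\,,
\qquad C=C(d,a,R,K)\,.
\]

\item[(F3)] \emph{Harnack's inequality} \cite[Corollary~9.25]{GT}.
If $f$ is a positive $W^{2,d}$ solution of
$\frac12\trace(a\nabla^2f)+\langle b_0,\nabla f\rangle+c_0f=0$ in a ball of
radius $2r$, then $\sup f\le C\inf f$ on the concentric ball of radius $r$. Here
$C$ depends only on $d$, the ellipticity bounds of $a$, and a bound for
$r\abs{b_0}+r^2\abs{c_0}$.
\end{enumerate}

\subsection{The value iteration}

We adopt the definition of \cite[Section~3.2]{AB}.

\begin{definition}\label{D-VI}
The VI started at a positive $\Phi_0\in C^2(\Rd)$ is the classical solution of
\begin{equation}\label{E-VI}
\partial_t\oPhi\,=\,\cG\oPhi-\lambda_*\oPhi\,,\qquad\oPhi(0,\cdot)=\Phi_0\,,
\end{equation}
which is represented by
\begin{equation}\label{E-value}
\oPhi(t,x)\,=\,\inf_{U\in\Uadm}\,\Exp^x_U\bigl[Z_t\Phi_0(X_t)\bigr]\,,
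\end{equation}
the infimum being attained by the Markov control read off from the minimizer in
\eqref{E-VI}. The associated semiflow is $\cS_t[\Phi_0]\df\oPhi(t,\cdot)$.
\end{definition}

The basic hypothesis is the following.
\begin{itemize}
\item[(H1)] \emph{For some selector $v^*$, the diffusion $X^*$ is positive
recurrent.}
\end{itemize}
We fix such a $v^*$ and let $\mu$ be the invariant probability measure of $X^*$.

\begin{theorem}\label{T-core}
Assume \textup{(H1)}, and let $\oPhi$ be a VI with $\mu(\Phi_0/\Psi)<\infty$.
Then $\oPhi(t,\cdot)\to\kappa_0\Psi$ locally uniformly as $t\to\infty$, where
$\kappa_0\df\inf_{t\ge0}\mu\bigl(\oPhi(t,\cdot)/\Psi\bigr)\ge0$.
\end{theorem}

\begin{proof}
Put $w_t\df\oPhi(t,\cdot)/\Psi$ and $m(t)\df\mu(w_t)$, and let $\norm{\cdot}_1$
be the norm of $L^1(\mu)$. In \eqref{E-value} with horizon $s+t$, use $v^*$ up
to time $t$ and the optimal control afterwards. This gives
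$\oPhi(s+t,x)\le\Exp^x_{v^*}[Z_t\oPhi(s,X_t)]$, which by \eqref{E-Girsanov}
reads
\begin{equation}\label{E-dom}
w_{s+t}\,\le\,P_tw_s\,.
\end{equation}
Since $\mu$ is invariant, $m(t)$ decreases to $\kappa_0$, and
$\norm{P_tw_s-w_{s+t}}_1=m(s)-m(s+t)\le m(s)-\kappa_0$. By the triangle
inequality,
\[
\norm{w_{s+t}-\kappa_0}_1\,\le\,\norm{P_tw_s-m(s)}_1+2\bigl(m(s)-\kappa_0\bigr)\,.
\]
Let $t\to\infty$, using \eqref{E-ergodic}, and then $s\to\infty$. We obtain
$\norm{w_t-\kappa_0}_1\to0$.

Both $\oPhi$ and $\kappa_0\Psi$ solve \eqref{E-VI}, so their difference
satisfies the hypothesis of (F2) on each cylinder
$[t,t+1]\times\overline B_{2R}$, $t>0$, with
$K=\max_{\overline B_{2R}\times\Act}(\abs{b}+\abs{c})$. On $B_{2R}$ the function
$\Psi$ is at most a multiple of the density of $\mu$. Hence
\[
\sup_{B_R}\,\abs{\oPhi(t+1,\cdot)-\kappa_0\Psi}
\,\le\,C\int_t^{t+1}\norm{w_s-\kappa_0}_1\,\D s
\;\xrightarrow[t\to\infty]{}\;0\,.\qedhere
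\]
\end{proof}

\begin{remark}
Convergence of two derivatives follows as well. The orbit is now known to be
locally bounded, so the interior $L^p$ and Schauder estimates bound it in
$C^{2,\alpha}(B_R)$ for $t\ge2$. Interpolation gives convergence in $C^2(B_R)$.
\end{remark}

We apply Theorem~\ref{T-core} first under growth conditions. These are a part of
\cite[Assumption~3.1\,(ii)]{AB}. The other part, which asks that $c\to\infty$ at
infinity and limits the outward drift, is not needed.

\begin{assumption}\label{A-growth}
The matrix $a$ is bounded, and there is $\theta\in[0,1)$ such that
$\abs{b(x,u)}\le C(1+\abs{x}^\theta)$ and
$\abs{c(x,u)}\le C(1+\abs{x}^{2\theta})$.
\end{assumption}

Let $\norm{h}_\Psi\df\sup\abs{h}/\Psi$, and
\[
\cE\,\df\,\{r\Psi\colon r>0\}\,,\qquad
\cH_\kappa\,\df\,\bigl\{h\in C^2(\Rd)\colon h\ge\kappa^{-1}\Psi,\
\norm{h}_\Psi<\kappa\bigr\}\,.
\]
We give $\cH_\kappa$ the topology of locally uniform convergence. A set
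$M\subset\cH_\kappa$ is \emph{invariant} if $\cS_t[M]=M$ for all $t\ge0$. It is
\emph{minimal} if it is nonempty, closed and invariant, and no proper subset has
these properties.

\begin{theorem}\label{T-local}
Grant Assumption~\ref{A-growth} and \textup{(H1)}. If $\Phi_0\in\cH_\kappa$,
then $\cS_t[\Phi_0]$ stays in $\cH_\kappa$ and converges locally uniformly to
$\kappa_0\Psi$ for some $\kappa_0\in[\kappa^{-1},\kappa)$. Thus its
$\omega$-limit set is a single point of $\cE\cap\cH_\kappa$. For any set of
functions $A$, the minimal sets contained in $\cH_\kappa\cap A$ are exactly the
singletons of $\cE\cap\cH_\kappa\cap A$.
\end{theorem}

\begin{proof}
We verify \eqref{E-bdry} for fixed $t$, $x$ and $U$. Let $R\ge1$. By (F3), $\Psi$
satisfies Harnack's inequality on the balls of radius $R^{-\theta}$ centered in
$\overline B_R$, with a constant independent of $R$. Chaining such balls from
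the origin gives $\Psi\le\E^{CR^{1+\theta}}$ on $\overline B_R$. On the event
$\{\tau_R\le t\}$ we have $Z_{\tau_R}\le\E^{CR^{2\theta}}$, and the drift
contributes at most $CR^\theta$ to $X_{\tau_R}$. For large $R$ this event thus
forces $\abs{\int\sigma\,\D W}$ to reach $R/2$ by time $t$. As $a$ is bounded,
the exponential martingale inequality bounds its probability by
$2d\,\E^{-R^2/C}$. Since $2\theta<1+\theta<2$, \eqref{E-bdry} follows.

Now \eqref{E-sub} and \eqref{E-value} give the first, and \eqref{E-dom} the
second, of the inequalities
\[
\inf\,(\Phi_0/\Psi)\,\le\,\cS_t[\Phi_0]/\Psi\,\le\,\sup\,(\Phi_0/\Psi)\,.
\]
So the points of $\cE$ are fixed and the orbit stays in $\cH_\kappa$.
Theorem~\ref{T-core} gives the convergence, with
$\kappa^{-1}\le\kappa_0\le\norm{\Phi_0}_\Psi$. A nonempty closed invariant set
contains the limits of its orbits, hence a point of $\cE$. It is minimal exactly
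when it reduces to that point.
\end{proof}

\subsection{The relative value iteration}

The RVI is the equation
\begin{equation}\label{E-RVI}
\partial_t\Phi(t,x)\,=\,\cG\Phi(t,x)-\Phi(t,0)\,\Phi(t,x)\,,\qquad
\Phi(0,\cdot)=\Phi_0\,.
\end{equation}
By homogeneity, its positive solutions correspond to those of \eqref{E-VI}
through $\Phi=\oPhi/N$, where $N'(t)=\oPhi(t,0)-\lambda_*N(t)$ and $N(0)=1$.

\begin{corollary}\label{C-RVI}
If $\oPhi(t,\cdot)\to\kappa_0\Psi$ locally uniformly with $\kappa_0>0$, then the
corresponding solution of \eqref{E-RVI} converges locally uniformly to
$\max\{\lambda_*,0\}\,\Psi/\Psi(0)$.
\end{corollary}

\begin{proof}
We have $N(t)=\E^{-\lambda_*t}+\int_0^t\E^{-\lambda_*(t-s)}\oPhi(s,0)\,\D s$.
This tends to $\kappa_0\Psi(0)/\lambda_*$ if $\lambda_*>0$, and to $\infty$
otherwise.
\end{proof}

In particular $\Phi(t,0)\to\lambda_*$ when $\lambda_*\ge0$. This sign condition,
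tacit in \cite[Section~3.3]{AB}, is necessary because $\Phi>0$. One can always
make $\lambda_*$ positive by adding a constant to $c$.

\subsection{Results under blanket exponential ergodicity}

We now drop Assumption~\ref{A-growth} and (H1), and work under the hypothesis of
\cite[Section~3.4]{AB}.

\begin{assumption}\label{A-Lyap}
The cost $c$ is nonnegative. There are $\Lyap\in C^2(\Rd)$ with $\Lyap\ge1$, a
compact set $\mathcal K$ and a function $F$ such that
$\Lg_u\Lyap\le C\Ind_{\mathcal K}-F\Lyap$ for all $u\in\Act$. Either $c$ is
bounded and $F$ is a constant larger than $\sup c$, or $pF-c$ is inf-compact for
some $p\in(0,1)$.
\end{assumption}

In both cases there are $p\in(0,1)$ and $\eta>0$ such that $pF-c\ge\eta$ outside
a closed ball $\cB\supset\mathcal K$. Hence, for some $C_1>0$ and all $u$,
\begin{equation}\label{E-L1}
(\Lg_u+c/p)\Lyap\,\le\,C_1\Ind_\cB-(\eta/p)\Lyap\,.
\end{equation}
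For $p\le q\le1$, concavity gives $\Lg_u\Lyap^q\le q\Lyap^{q-1}\Lg_u\Lyap$, and
so
\begin{equation}\label{E-L2}
(\Lg_u+c)\Lyap^q\,\le\,q\Lyap^{q-1}(\Lg_u+c/p)\Lyap
\,\le\,C_1\Ind_\cB-\eta\Lyap^q\,.
\end{equation}
The next lemma concerns only the stationary problem. Its conclusions are known
from \cite{ABS} and \cite[Section~3.4]{AB}; we derive them directly from
\eqref{E-lambda}.

\begin{lemma}\label{L-ground}
Under Assumption~\ref{A-Lyap} we have $\lambda_*\ge0$, \textup{(H1)} holds,
$\Psi\le C\Lyap^p$, and $\mu(\Lyap/\Psi)<\infty$.
\end{lemma}

\begin{proof}
Fix any selector $v^*$. By \eqref{E-L2}, $X$ is recurrent under $v^*$. If
$\lambda_*<0$, then $\Lg_{v^*}\Psi<0$, which contradicts (F1). So
$\lambda_*\ge0$.

Let $q\in\{p,1\}$ and $h\df\Lyap^q/\Psi$. Then \eqref{E-L2} gives
\begin{equation}\label{E-L3}
\cA h\,\le\,C_2\Ind_\cB-\eta h
\end{equation}
for some $C_2>0$. Let $\tau$ be the time at which $X^*$ hits $\cB$, and let
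$\Prob^x_*$ and $\Exp^x_*$ refer to $X^*$. Since $h(X^*)$ is a positive local
supermartingale up to $\tau\wedge\zeta$,
\begin{equation}\label{E-hit}
h(x)\,\ge\,\bigl(\min\nolimits_\cB h\bigr)\,\Prob^x_*(\tau<\zeta)\,.
\end{equation}
Suppose that $X^*$ is not recurrent, and take $g$ from (F1). By the strong
Markov property and \eqref{E-hit},
$g(x)\le\norm{g}_\infty\Prob^x_*(\tau<\zeta)\le Ch(x)$. Thus $f\df h+C_2g$
satisfies $\cA f\le-\eta h\le-\varepsilon f$ for some $\varepsilon>0$. This
implies $\cG(\Psi f)\le(\lambda_*-\varepsilon)\Psi f$, contrary to
\eqref{E-lambda}.

So $X^*$ is recurrent, and \eqref{E-hit} shows that $\inf h>0$. For $q=p$ this
is the bound $\Psi\le C\Lyap^p$. Dynkin's formula and \eqref{E-L3} give
\[
\eta\,(\inf h)\,\Exp^x_*\tau\,\le\,h(x)\,,\qquad
\eta\int_0^tP_sh(x)\,\D s\,\le\,h(x)+C_2t\,.
\]
The first inequality proves (H1). The second, with (F1), gives
$\mu(h\wedge n)\le C_2/\eta$ for every $n$. Taking $q=1$ we get
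$\mu(\Lyap/\Psi)<\infty$.
\end{proof}

\begin{theorem}\label{T-blanket}
Grant Assumption~\ref{A-Lyap}, and let $\Phi_0\in C^2(\Rd)$ satisfy
$\inf\Phi_0>0$ and $\sup\Phi_0/\Lyap<\infty$. Then
$\oPhi(t,\cdot)\to\kappa_0\Psi$ locally uniformly for some $\kappa_0>0$, and the
RVI converges locally uniformly to $\lambda_*\Psi/\Psi(0)$.
\end{theorem}

\begin{proof}
Theorem~\ref{T-core} applies by Lemma~\ref{L-ground}. In view of
Corollary~\ref{C-RVI}, we only have to show that $\kappa_0>0$. Fix $U\in\Uadm$
and let $Y_t\df\exp\int_0^tc(X_s,U_s)\,\D s$. This process is nondecreasing, and
$Z_t=\E^{-\lambda_*t}Y_t\le Y_t$.

By \eqref{E-L1}, $\E^{-C_1s}Y_s^{1/p}\Lyap(X_s)$ is a positive supermartingale.
In particular $Y_t$ is integrable. Also, by $\Psi\le C\Lyap^p$ and H\"older's
inequality, the expectation in \eqref{E-bdry} is at most
$C\bigl(\E^{C_1t}\Lyap(x)\bigr)^p\,\Prob^x_U(\tau_R\le t)^{1-p}$, which tends to
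$0$. So \eqref{E-sub} holds.

Put $\ell\df C_1/\eta$. Since $c\ge0$, \eqref{E-L2} gives
$(\Lg_u+c)(\Lyap-\ell)\le-\eta(\Lyap-\ell)$. Hence
$\E^{\eta s}Y_s\bigl(\Lyap(X_s)-\ell\bigr)$ is a local supermartingale. On
$[0,t]$ it is bounded below by the integrable variable $-\ell\E^{\eta t}Y_t$, so
Fatou's lemma yields
\[
\Exp^x_U\bigl[Y_t\Lyap(X_t)\bigr]\,\le\,\E^{-\eta t}\Lyap(x)+\ell\,\Exp^x_U[Y_t]\,.
\]
Multiply by $\E^{-\lambda_*t}\le1$, and use \eqref{E-sub}, $\Psi\le C\Lyap$ and
$\inf\Phi_0>0$. We find that
\[
\Psi(x)\,\le\,C\E^{-\eta t}\Lyap(x)+C\,\Exp^x_U\bigl[Z_t\Phi_0(X_t)\bigr]\,,
\]
with $C$ independent of $U$ and $t$. Taking the infimum over $U$ and letting
$t\to\infty$ gives $1\le C\kappa_0$.
\end{proof}

\subsection{Invariant sets which are not minimal}

The last assertion of Theorem~\ref{T-local} is worded in \cite[Theorem~3.2]{AB}
for all invariant subsets of $\cH_\kappa\cap A$, with $A$ bounded in
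$\norm{\cdot}_\Psi$. This cannot hold literally, since a pair of equilibria is
an invariant set. One might still expect every invariant set to consist of
equilibria. The following example, on which nothing above depends, shows that
this also fails under the hypotheses of that theorem.

\begin{example}\label{Ex}
Let $d=1$, $\sigma=1$, $\Act=[0,1]$, and $\Psi\df\E^\psi$ with
$\psi(x)\df2(1+x^2)^{3/4}$. Let $\beta_0(x)\df-x/(1+x^2)$. Choose a smooth
$\beta_1$ equal to $\beta_0$ for $x\le1$, equal to $\sqrt x$ for $x\ge2$, and
lying between these two functions on $[1,2]$. With
$\beta_u\df(1-u)\beta_0+u\beta_1$, put
\[
b(\cdot,u)\,\df\,\beta_u-\psi'\,,\qquad
c(\cdot,u)\,\df\,\tfrac12(\psi')^2-\beta_u\psi'-\tfrac12\psi''\,.
\]
As $\psi'(x)=3x(1+x^2)^{-1/4}$, Assumption~\ref{A-growth} holds with
$\theta=\frac12$. Also $x\,b(x,u)\le0$ everywhere, and $c(x,u)\ge\abs{x}$ for
large $\abs{x}$. So all of \cite[Assumption~3.1]{AB} is satisfied. By direct
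computation,
\begin{equation}\label{E-ex}
\bigl(\Lg_u+c(\cdot,u)\bigr)(\Psi f)\,=\,\Psi\,\bigl(\tfrac12f''+\beta_uf'\bigr)\,.
\end{equation}

Taking $f=1$ shows that $\cG\Psi=0$, so $\lambda_*\le0$. If $\lambda_*<0$, there
would be $f>0$ and $\varepsilon>0$ with
$\frac12f''+\beta_0f'+\varepsilon f\le0$ on $(-\infty,0)$. Then
$y\df f/\sqrt{1+x^2}$ would satisfy
$y''\le(\beta_0'+\beta_0^2-2\varepsilon)y\le-\varepsilon y$ near $-\infty$,
which is impossible for a positive function by Sturm comparison. Hence
$\lambda_*=0$ and $\Psi$ is a ground state. The selector $v^*\equiv0$ gives
$X^*$ the drift $\beta_0$, so (H1) holds, with $\mu$ the Cauchy distribution.

Now let $\D\xi_t=\beta_1(\xi_t)\,\D t+\D W_t$. The scale function of $\xi$ is
finite at $+\infty$ and infinite at $-\infty$, so $\xi_t\to+\infty$ a.s. While
$\xi_t>2$,
\[
\D\bigl(2\sqrt{\xi_t}\bigr)\,=\,\bigl(1-\tfrac14\xi_t^{-3/2}\bigr)\,\D t
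+\xi_t^{-1/2}\,\D W_t\,.
\]
The strong law for martingales gives $2\sqrt{\xi_t}/t\to1$. Therefore
$\xi_t^{-3/2}$ and $\xi_t^{-1}$ are integrable at $t=\infty$, and
$\Theta\df\lim_{t\to\infty}(2\sqrt{\xi_t}-t)$ exists and is finite a.s. Take a
strictly decreasing function $G\colon\RR\to(1,2)$, and define
\[
w(t,x)\,\df\,\Exp^x\bigl[G(\Theta+t)\bigr]\,,\qquad (t,x)\in\RR^2\,.
\]
Shifting the path by a time $s$ adds $s$ to $\Theta$, so
$w(t+s,x)=\Exp^x[w(t,\xi_s)]$. Hence $w$ is a smooth solution of
$\partial_tw=\frac12w''+\beta_1w'$. Paths driven by the same noise stay ordered,
so $w'\le0$, and therefore $\beta_1w'=\min_u\beta_uw'$. By \eqref{E-ex}, $\Psi w$
solves the equation in \eqref{E-VI} for all real $t$. It is bounded by $2\Psi$,
so It\^o's formula and \eqref{E-bdry} identify it with the value function
\eqref{E-value}. That is, $\cS_s[\Psi w(t,\cdot)]=\Psi w(t+s,\cdot)$.

Thus $\{\Psi w(t,\cdot)\colon t\in\RR\}$ is an invariant subset of $\cH_3$. It
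contains no equilibrium, because $w$ is strictly decreasing in $t$. It is an
orbit running from $G(-\infty)\Psi$ to $G(+\infty)\Psi$.
\end{example}

\end{document}
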